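# Nash Equilibria via One Tangent Plane and One Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gemp (2024) approximates the Nash equilibria of a finite game by the nonnegative roots of a polynomial system, and recovers those roots with stochastic singular value decomposition and power iteration. This work gives a short, elementary proof of both steps. The exploitability bound comes from a single tangent-plane inequality and has a better constant. The roots come from a single matrix that is built by substitution, so no Macaulay matrix, degree bound or pseudoinverse is needed. The procedure returns an approximate equilibrium in every game. Under Gemp's hypothesis of simple roots, it approximates every equilibrium of the regularized game.

## 1 Introduction

Every finite game has a Nash equilibrium (NE), but approximating one is PPAD-hard [3]. Among the many approaches to this problem, the algebraic ones are attractive because they can return all equilibria together. They write the equilibrium conditions as a multivariate polynomial problem (MVP) and pass it to a root finder [2, 13].

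Gemp [4] showed that a Tsallis entropy bonus leads to an MVP whose only side condition is nonnegativity. The main result of that paper is not set out as a numbered theorem. It has two parts. First, the nonnegative roots are the equilibria of the regularized game, and they have small exploitability in the original game. Second, these roots can be approximated using only stochastic singular value decomposition (SVD) and power iteration.

The first part is proved in [4, Appendix A] by solving for a regularized best response, bounding its Lagrange multiplier, expanding its utility and applying a lemma from [6]. The closest shorter argument is the one for Shannon entropy in [6, Lemma 13] and [5, Theorem 2]. It bounds exploitability in the regularized game and then transfers the bound, and it adapts to Tsallis entropy. Our proof of the bound condenses that argument, and the Cauchy–Schwarz step is taken from it.

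The second part carries most of the machinery. It relies on the structure of the null space of a Macaulay matrix [14, 15], and it chains a null space computation, two kinds of pseudoinverse and an asymmetric power iteration. With three or more players, roots at infinity must also be removed (Section 4.2).

In this work, we replace that machinery with a small change to the game. A second concave bonus turns each equilibrium equation into a rule for eliminating a power of one variable. Applying the rules gives the matrix directly. Adding a dominant power to a polynomial system is an idea of Canny [1], and Hanzon and Jibetean [8] used it to obtain explicit eigenvalue problems in polynomial optimization. Our addition is to choose the perturbation so that it keeps the simplex constraints and still describes a concave game. A valid root then exists with no genericity assumption on the payoffs.

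Beyond calculus, linear algebra and basic probability, the proofs use only Rosen's existence theorem.

## 2 Background

There are $N\ge2$ players. Player $i$ has $m_i$ actions, and $n=\sum_i m_i$. A profile $x$ is a point of the product $\mathcal X$ of the players' simplices. Let $g_{ia}(x)=u_i(a,x_{-i})$ be the expected payoff of action $a$, a polynomial of degree at most $N-1$. Player $i$'s exploitability is
$$\epsilon_i(x)=\max_a g_{ia}(x)-\langle g_i(x),x_i\rangle .$$
Norms are Euclidean, and powers of vectors are taken entrywise.

### 2.1 The Tsallis Bonus

Fix $\tau\in(0,1]$. Following [4, 7], the *regularized game* has utilities $u_i+H_i$, where
$$H_i(x_i)=\frac{\gamma_i}{1+\tau}\Big(1-\sum_a x_{ia}^{1+\tau}\Big).$$
The bonus is concave and vanishes at pure strategies. The gradient of $u_i+H_i$ in $x_i$ is
$$r_i=g_i-\gamma_i x_i^{\tau}.$$

**Assumption 1 (Payoffs and Weights).** All payoffs lie in $(0,1]$, and $\gamma_i\ge(m_i-1)^\tau$.

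We assume this throughout and write $u_{\min}>0$ for the smallest payoff. The choice made in [4], $\gamma_i=m_i$, is a special case.

### 2.2 Concave Games and Projected Gradients

Let $\Pi$ be the orthogonal projection that subtracts from a vector its mean. We use two standard facts.

- **Existence** [12, Theorem 1]. If each utility is continuous on $\mathcal X$ and concave in that player's own strategy, then an equilibrium exists.
- **First-order condition.** A strategy maximizes a concave $C^1$ function on the simplex if and only if every action in its support has the largest partial derivative. At an interior strategy, this says that $\Pi$ annihilates the gradient.

## 3 Formulation and Proofs

We establish, in turn,

- the polynomial reformulation, with its exploitability bound and its least-squares case, and
- the recovery of its roots by stochastic SVD.

### 3.1 NE via a Tangent Plane

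We begin with full support. Suppose $x_{ic}=0$, and let $a$ be player $i$'s most likely action. Then $x_{ia}\ge1/(m_i-1)$, so $\gamma_ix_{ia}^\tau\ge1$ and
$$r_{ic}-r_{ia}=g_{ic}-g_{ia}+\gamma_ix_{ia}^\tau\ \ge\ u_{\min}>0. \tag{1}$$
This violates the first-order condition, so every equilibrium of the regularized game is interior.

When $k=1/\tau$ is an integer, substitute $x=v^k$ and read $r_i$ as the polynomial vector $g_i(v^k)-\gamma_iv_i$. Consider the following $n$ equations in $n$ unknowns, each of degree at most $(N-1)k$:
$$r_{ia}-r_{i1}=0\quad(a\ge2),\qquad \sum_a v_{ia}^k=1,\qquad i=1,\dots,N. \tag{2}$$
Up to an invertible linear recombination of the equations, this is the system (15)–(16) of [4].

**Theorem 1.**

(a) *For every $x\in\mathcal X$ and every player $i$,*
$$\epsilon_i(x)\ \le\ H_i(x_i)+\sqrt2\,\|\Pi r_i\|\ \le\ \frac{\tau\gamma_i\ln m_i}{1+\tau}+\sqrt2\,\|\Pi r_i\|. \tag{3}$$

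(b) *The regularized game has an equilibrium. Its equilibria are interior, and they are exactly the profiles with $\Pi r_i=0$ for all $i$. If $k=1/\tau$ is an integer, then $v\mapsto v^k$ maps the nonnegative roots of (2) bijectively onto them.*

(c) *If $N=2$, $\tau=1$ and $\gamma_i=m_i$, then (2) is a nonsingular linear system, so least squares returns the regularized equilibrium.*

For (a), we evaluate the tangent plane of $H_i$ at a pure best response, where $H_i$ is zero. Appendix A has the full proof.

With $\gamma_i=m_i$, inequality (3) implies both bounds (12)–(13) of [4]. It drops the nonnegative term $\tau H^\tau(BR_i^\tau)$ from the first, and it divides the leading term of the second by $1+\tau$.

### 3.2 MVP via One Matrix

Let $k=1/\tau$ be an integer, and put
$$D=(N-1)k+1\ge 2,\qquad R=k^ND^{\,n-N}.$$
For a parameter $t$, consider the system
$$v_{ia}^D=m_i^{-D}+t\,(r_{ia}-r_{i1})\quad(a\ge2),\qquad v_{i1}^k=1-\sum_{a\ge2}v_{ia}^k. \tag{4}$$
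It can be solved by hand at $t=0$, and it approaches (2) as $t\to\infty$.

Call a monomial *reduced* if each $v_{i1}$ has exponent below $k$ and every other variable has exponent below $D$. Let $\psi(v)$ be the vector of the $R$ reduced monomials. Its entries include $1$ and all $v_{ia}$ with $a\ge2$.

A monomial that is not reduced is divisible by a left side of (4). Replace the first such factor by its right side. Each resulting monomial has either lower total degree, or the same total degree and lower degree in $(v_{11},\dots,v_{N1})$. Repeated substitution therefore ends in a linear combination of reduced monomials.

For $\theta\in\mathbb R^n$, reduce each entry of $(\theta^\top v)\,\psi(v)$ in this way, and record its coefficients as a row. This defines an $R\times R$ matrix $T$ whose entries are real polynomials in $(t,\theta)$. Substitution preserves values at roots, so
$$T\,\psi(v)=(\theta^\top v)\,\psi(v)\quad\text{for every complex root $v$ of (4).} \tag{5}$$
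This is the easy direction of the classical eigenvalue method [9], and it is the only direction we need.

> **Algorithm 1: Approximate NE via one matrix**
>
> 1. Given: a game, a tolerance $\eta>0$, parameters $t,\theta$, and a grid size $L$.
> 2. Build $T$ by substitution.
> 3. For each $\mu\in\{0,1/L,\dots,1\}$:
>    - Find a unit vector $y$ with $\|(T-\mu I)y\|\le\sigma_{\min}(T-\mu I)+1/L$.
>    - Index $y$ by the reduced monomials, and skip this $\mu$ if $y[1]=0$.
>    - Set $x_{ia}=(y[v_{ia}]/y[1])^k$ for $a\ge2$, and $x_{i1}=1-\sum_{a\ge2}x_{ia}$.
>    - Keep $x$ if $x\ge0$ and $\|\Pi r_i(x)\|\le\eta$ for all $i$.
> 4. Return the profiles kept.

The only spectral operation is finding an approximate smallest singular vector. Appendix B shows that a stochastic power iteration, reading one row per step, does this with probability as close to $1$ as desired. A union bound then covers all $L+1$ calls.

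Call an equilibrium of the regularized game *simple* if the Jacobian of (2) is nonsingular at the corresponding root. The standing hypothesis of [4, Section 2.3] is that the system has finitely many roots, all of multiplicity one. Under that hypothesis, every equilibrium is simple.

**Theorem 2.** *For every game and every $\eta>0$ there is a $t_0$ with the following property. For almost every $(t,\theta)\in(t_0,\infty)\times[0,1/n]^n$ and all sufficiently large $L$, Algorithm 1 returns a nonempty set of profiles, each satisfying*
$$\epsilon_i(x)\le\frac{\tau\gamma_i\ln m_i}{1+\tau}+\sqrt2\,\eta\quad\text{for all } i.$$
*Moreover, every simple equilibrium of the regularized game lies within $\eta$ of a returned profile.*

The matrix size does not depend on $\eta$. For a fixed game size it is $O(\tau^{-n})$, the same order as in [4].

**Proof.** *Step 1: $T$ almost always has distinct eigenvalues.* Set $t=0$. Each $v_{ia}$ with $a\ge2$ then has $D$ possible values, all of modulus $1/m_i$. Hence $1-\sum_{a\ge2}v_{ia}^k\ne0$, and $v_{i1}$ has $k$ possible values. So (4) has $R$ distinct complex roots.

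For $\theta$ outside finitely many proper subspaces, $\theta^\top v$ separates these roots, and (5) gives $R$ distinct eigenvalues. The discriminant of the characteristic polynomial of $T$ is therefore a nonzero polynomial in $(t,\theta)$. It vanishes only on a null set.

*Step 2: for large $t$, system (4) has the positive roots we need.* Put $h_{i1}=0$ and $h_{ia}=x_{ia}^{D\tau}-m_i^{-D}$ for $a\ge2$. For $v\ge0$ and $x=v^k$, system (4) says exactly that
$$x\in\mathcal X\quad\text{and}\quad\Pi(r_i-h_i/t)=0\ \text{ for all } i.$$
Each $h_{ia}$ is a continuous nondecreasing function of $x_{ia}$ alone. So $h_i$ is the gradient of a convex function $f_i(x_i)$, and the concave game with utilities $u_i+H_i-f_i/t$ has an equilibrium.

The entries of $h_i$ lie in an interval of length $1$ that contains $0$. For $t>1/u_{\min}$ they cannot close the gap in (1), so this equilibrium is interior. It therefore gives a positive root of (4). In addition, every positive root satisfies
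$$\|\Pi r_i\|=\|\Pi h_i\|/t\le\sqrt n/t. \tag{6}$$

Now divide the first group of equations in (4) by $t$. The system becomes polynomial in $1/t$ and reduces to (2) at $1/t=0$. By the implicit function theorem, each simple positive root of (2) is a limit of positive roots of (4) as $t\to\infty$. There are at most $R$ such roots, since $R+1$ of them would give $T$ too many eigenvalues for a large $t$ and a separating $\theta$.

We can therefore choose $t_0\ge\max(1/u_{\min},\sqrt n/\eta)$ so that, for $t>t_0$, every simple equilibrium is within $\eta/2$ of $v^k$ for some positive root $v$ of (4).

*Step 3: the scan finds these roots.* Fix $t>t_0$ and $\theta\in[0,1/n]^n$ such that $T$ has distinct eigenvalues. Let $v$ be a positive root of (4). Its entries are at most $1$, so $\lambda=\theta^\top v\in[0,1]$. By (5), the kernel of $T-\lambda I$ is the line through $\psi(v)$.

At the grid point $\mu$ nearest to $\lambda$, we have $\sigma_{\min}(T-\mu I)\le|\lambda-\mu|\le1/L$. The computed vector thus satisfies
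$$\|(T-\lambda I)y\|\le3/L.$$
Since $T-\lambda I$ does not depend on $L$, the distance from $y$ to $\{\pm\psi(v)/\|\psi(v)\|\}$ is $O(1/L)$. So the profile read from $y$ tends to $v^k$ as $L\to\infty$.

The limit is interior, and by (6) it has $\|\Pi r_i\|<\eta$. For large $L$, the profile is therefore kept and lies within $\eta/2$ of $v^k$. Applying this to the finitely many roots chosen in Step 2 shows that the output is nonempty and approximates every simple equilibrium. The exploitability bound follows from (3) and the test in Algorithm 1. ∎

## 4 Discussion

### 4.1 Limitations

As in [4], the matrix is exponentially large in the size of the game, and no bound is given on the grid size or the number of stochastic iterations. A large $t$ may make $T$ badly conditioned, and $T$ need not be as sparse as a Macaulay matrix. We report no experiments and make no claim of practical speed. Equilibria that are not simple may be missed, although some approximate equilibrium is always returned.

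### 4.2 Roots at Infinity

Suppose $N\ge3$, $m_N\ge2$, and the payoff equations have full degree. Take $z_j=0$ for $j<N$, and take a complex $z_N\neq0$ with $\sum_az_{Na}^k=0$. The top-degree part of every equation in (2) vanishes at $z$.

The top-degree monomials of $z$, padded with zeros, then form a null vector of the Macaulay matrix that vanishes on all lower-degree monomials. Hence the rank condition on line 5 of [4, Algorithm 2] cannot hold without a further deflation step, such as the column compression in [15]. The proof of Theorem 2 needs no such step and is the same for every $N$.

### 4.3 The Weight of the Bonus

With $\gamma_i=(m_i-1)^\tau$ and $\tau\ln m_i\le1$, the leading term of (3) is at most $e\,\tau\ln m_i$. Writing $m=\max_im_i$, a value $k=O(\epsilon^{-1}\ln m)$ then suffices for exploitability $\epsilon\le1$. The bound in [4] requires $k$ of order $\epsilon^{-1}m\ln m$.

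No smaller weight guarantees full support. If $\gamma_i<(m_i-1)^\tau$, let one action always pay $1-\gamma_i(m_i-1)^{-\tau}$ and let the others always pay $1$. The uniform distribution on those others satisfies the first-order condition.

## 5 Conclusion

The reduction from Nash equilibria to stochastic SVD rests on two observations. The Tsallis bonus vanishes at pure strategies, so one tangent plane bounds exploitability. A second small bonus turns the equilibrium equations into substitution rules, so one explicit matrix carries their roots in its eigenvectors.

## References

[1] J. Canny. Generalised characteristic polynomials. *Journal of Symbolic Computation* 9 (1990).

[2] R. S. Datta. Finding all Nash equilibria of a finite game using polynomial algebra. arXiv:math/0612462.

[3] C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing* 39 (2009).

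[4] I. Gemp. Nash equilibria via stochastic eigendecomposition. arXiv:2411.02308, 2024.

[5] I. Gemp, A. Haupt, L. Marris, S. Liu, and G. Piliouras. Convex Markov games: A new frontier for multi-agent reinforcement learning. *ICML*, 2025. arXiv:2410.16600.

[6] I. Gemp, L. Marris, and G. Piliouras. Approximating Nash equilibria in normal-form games via stochastic optimization. *ICLR*, 2024. arXiv:2310.06689.

[7] I. Gemp, R. Savani, M. Lanctot, et al. Sample-based approximation of Nash in large many-player games via gradient descent. *AAMAS*, 2022. arXiv:2106.01285.

[8] B. Hanzon and D. Jibetean. Global minimization of a multivariate polynomial using matrix methods. *Journal of Global Optimization* 27 (2003).

[9] H. M. Möller and H. J. Stetter. Multivariate polynomial equations with multiple zeros solved by matrix eigenproblems. *Numerische Mathematik* 70 (1995).

[10] E. Oja. A simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology* 15 (1982).

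[11] E. Oja and J. Karhunen. On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix. *Journal of Mathematical Analysis and Applications* 106 (1985).

[12] J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica* 33 (1965).

[13] B. Sturmfels. *Solving Systems of Polynomial Equations*. American Mathematical Society, 2002.

[14] S. Telen, B. Mourrain, and M. Van Barel. Solving polynomial systems via a stabilized representation of quotient algebras. arXiv:1711.04543.

[15] C. Vermeersch and B. De Moor. Solving multivariate polynomial systems and rectangular multiparameter eigenvalue problems with MacaulayLab. arXiv:2605.20884, 2026.

## Appendix A: Regularized Equilibria as Approximate Nash Equilibria

**Proof of Theorem 1(a).** Drop the player index, and let $z$ be a pure best response in the original game. By concavity,
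$$0=H(z)\le H(x)+\langle\nabla H(x),z-x\rangle .$$
Adding the identity $\epsilon=\langle g,z-x\rangle$ gives
$$\epsilon\le H(x)+\langle r,z-x\rangle\le H(x)+\sqrt2\,\|\Pi r\|,$$
because $z-x$ has zero sum and norm at most $\sqrt2$. The second inequality in (3) follows from
$$1-\sum_ax_a^{1+\tau}=\sum_ax_a(1-x_a^\tau)\le\tau\sum_{a:\,x_a>0}x_a\ln\frac1{x_a}\le\tau\ln m .$$

**Proof of Theorem 1(b).** An equilibrium exists by Rosen's theorem. Every equilibrium is interior by (1), so it has $\Pi r_i=0$ for all $i$. Conversely, $\Pi r_i=0$ implies the first-order condition. For $v\ge0$, system (2) says precisely that $x=v^k$ lies in $\mathcal X$ and that every $\Pi r_i$ vanishes. The map $v\mapsto v^k$ is a bijection of the nonnegative orthant.

**Proof of Theorem 1(c).** The system is square and linear. Let $d=(d_1,d_2)$ solve its homogeneous version. Let $B_i$ be player $i$'s payoff matrix, with rows indexed by that player's actions and $1/2$ subtracted from every entry. Each $d_i$ has zero sum, so
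$$m_1d_1=\Pi B_1d_2,\qquad m_2d_2=\Pi B_2d_1 .$$
Each $B_i$ has operator norm at most $\sqrt{m_1m_2}/2$. Hence $\|d_1\|\le\|d_1\|/4$, and so $d=0$. By (b), the unique solution of (2) is the regularized equilibrium. ∎

## Appendix B: Smallest Singular Vectors as Stochastic Power Iteration

The update below is Oja's rule [10, 11] with its sign reversed. We include a proof of the statement we use.

**Lemma.** *Let $A$ be a real $R\times R$ matrix, and let $\delta,\beta>0$. Start from a uniformly random unit vector $y_0$ and iterate*
$$y_{j+1}=(I-\alpha\,a_ja_j^\top)\,y_j,$$
*where the $a_j^\top$ are independent, uniformly sampled rows of $A$. For suitable $\alpha>0$ and $J$, with probability at least $1-\beta$, the vector $y=y_J/\|y_J\|$ satisfies $\|Ay\|\le\sigma_{\min}(A)+\delta$.*

**Proof.** Let $C=\mathbb E[a_ja_j^\top]=A^\top A/R$, and let $K$ bound the squared row norms. Fix $s>0$ and take $\alpha=s/J$ with $J\ge sK$. The matrices $I-\alpha a_ja_j^\top$ and $I-\alpha C$ then have norm at most $1$, so $\|y_j\|\le1$.

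The error $d_j=y_j-(I-\alpha C)^jy_0$ obeys
$$d_{j+1}=(I-\alpha C)d_j+\alpha(C-a_ja_j^\top)y_j .$$
The last term has conditional mean zero and norm at most $\alpha K$. Therefore
$$\mathbb E\|d_J\|^2\le J\alpha^2K^2=s^2K^2/J,$$
and $y_J\to e^{-sC}y_0\neq0$ in probability as $J\to\infty$.

Almost surely, $y_0$ has a nonzero component in the lowest eigenspace of $C$. As $s\to\infty$, the direction of $e^{-sC}y_0$ then converges to a unit vector $y$ of that eigenspace, for which $\|Ay\|=\sigma_{\min}(A)$. Choose $s$ large, and then $J$ large. ∎
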